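# Beyond Two Classes: The Sample Complexity of Ranking Lower-Quality Features with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

To estimate a label noise transition matrix from lower-quality features, Zhu, Wang and Liu first weight the features by their $f$-mutual information with the noisy label. This presumes that the clean order of the features is easier to learn than the matrix. We ask when that is true. For every convex $f$ and every number of classes, we determine the minimax sample complexity of ranking categorical features. The bounds match up to constants in the noise level, the feature sparsity, the information gap and the number of noisy labels per instance. Exactly three cases occur. With two classes and $f(v)=|v-1|^p$, one label suffices and not knowing the noise costs nothing. With three or more classes, one label suffices for no $f$, and the $\chi^2$ information has a strictly better rate than every other choice. All remaining cases, including Shannon information and multi-class total variation, share the slowest rate.

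## 1 Introduction

Many methods for learning with noisy labels need the transition matrix $T$ from clean to noisy labels. The High-Order Consensus (HOC) estimator (Zhu et al., 2021) obtains it from the labels of nearest neighbors, and it suffers when uninformative features dominate the distance. Zhu, Wang and Liu (2022) therefore weight each feature by its $f$-mutual information ($f$-MI) with the noisy label before running HOC.

Their justification is that the noisy scores keep the order of the clean scores. For two classes they prove this exactly for total variation (TV), and up to an additive threshold for the KL divergence. Their experiments use up to fourteen classes.

Ranking features before estimating $T$ makes sense if ranking is the easier task. A failure of one plug-in score does not decide this, since another statistic might succeed. For instance, one could use the repeated labels on which HOC already relies. We therefore allow every procedure and ask:

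> For a given $f$, how many instances, with how many noisy labels each, does it take to recover the clean order of the features?

Our main contributions are:

- We give matching upper and lower bounds for every convex $f$ and every number of classes (Theorem 4.2). No smoothness of $f$ is assumed.
- We characterize the cheap measures. For two classes they are the divergences $|v-1|^p$ of Vajda (1973). For more classes only $\chi^2$ remains. On sufficiently sparse features, two labels rank by $\chi^2$ as efficiently as if $T$ were known, while TV and KL lose an unbounded factor.
- We attain all the rates with one procedure, which needs neither anchor points nor features that separate the classes. For $\chi^2$, a closed-form score is already optimal.

### 1.1 Related Works

The closest results are the two binary guarantees of Zhu et al. (2022), which build on Wei and Liu (2021). Frénay et al. (2014) and Sechidis et al. (2016) correct Shannon information for label errors, using a fitted noise model or prior knowledge. Xu et al. (2019) show that noise can reverse the Shannon order of classifiers and propose a determinant score. Chen et al. (2026) prove a uniqueness theorem for such a score. Determinant scores vanish on any variable that fails to distinguish two of the classes, which makes them unsuitable for weak features.

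Three noisy labels are necessary and sufficient to identify $T$ at a single instance (Liu et al., 2023). Two labels and a feature that separates the classes also identify it (Kruskal, 1977; Hui and Walter, 1980; Hu, 2008). Hanada and Futami (2026) give root-$N$ rates in the binary case under a separation condition. With one label, de Juan et al. (2026) bound the error in $T$ up to a bias that is small under a relaxed anchor condition. These works do not determine the cost of ranking or its dependence on $f$.

Our upper bounds follow the method of moments for latent classes (Anandkumar et al., 2014). Our divergence bound adapts moment matching for weak signals (Wu and Yang, 2020; Bandeira et al., 2020). In that literature, an invariant of degree $k$ costs the $k$-th power of the inverse signal-to-noise ratio (Fan et al., 2023). The new parts here are the classification of all $f$ by the moments that their *order* requires, and the resulting sharp rates.

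## 2 Preliminaries

### 2.1 The Definition of the Ranking Problem

**Clean and noisy labels.** An instance has a clean label $Y\in[K]$ with prior $\pi$, and two features $Z_1,Z_2\in\{0,1,\dots,L\}$, which may be dependent. We observe the features and $r$ noisy labels $\tilde Y^1,\dots,\tilde Y^r$. Given $(Y,Z_1,Z_2)$, these labels are independent draws from row $Y$ of an unknown stochastic matrix $T$. They may come from repeated annotation. They are also HOC's idealization of an instance and its $r-1$ nearest neighbors.

We measure the quality of the labels by
$$\sigma(T)=\min\{\|T^\top x\|:\ \|x\|=1,\ \mathbf 1^\top x=0\}.$$
It is positive exactly when $T$ is invertible. For two classes with flip rates $e_1,e_2$, it equals $|1-e_1-e_2|$.

**$f$-mutual information.** Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Then
$$I_f(Z;Y)=\mathbb E\sum_y\pi_y\, f\!\left(\frac{\mathbb P(Y=y\mid Z)}{\pi_y}\right).$$
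TV, KL and $\chi^2$ correspond to $\frac12|v-1|$, $v\log v$ and $(v-1)^2$. We write $f\simeq g$ if $f(v)=c\,g(v)+c'(v-1)$ with $c>0$. Such functions give the same order.

**Problem Statement.** Let $\mathcal P$ be the class of models that satisfy:

1. $\sigma(T)\ge\sigma$.
2. $\mathbb P(Z_\mu\ne0)\le\Delta$ for $\mu=1,2$.
3. $\mathbb P(Y=y\mid Z_\mu)\ge a$ for all $y$ and $\mu$.
4. $|I_f(Z_1;Y)-I_f(Z_2;Y)|\ge\gamma\Delta$.

Conditions 2 and 3 describe lower-quality features. A feature may be absent from most instances, as a word is from most documents, and it never rules out a class. Taking $\Delta=1$ removes the sparsity condition. Both informations are $O(\Delta)$, so $\gamma$ is the gap on their natural scale.

Let $N^*$ be the least number of i.i.d. instances from which some rule names the more informative feature with probability at least $3/4$, for every model in $\mathcal P$. With $d$ features, a majority vote over $O(\log d)$ independent batches orders all pairs that satisfy these conditions.

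### 2.2 Failures with Three Classes

Let $Z_1,Z_2$ be independent fair binary features, coded here as $\pm1$. Put $u=(1,-1,0)^\top$ and $u'=(\frac12,\frac12,-1)^\top$, and let the clean posterior be $\frac13\mathbf 1+b_1Z_1u+b_2Z_2u'$. Then $I_{\rm TV}(Z_\mu;Y)=b_\mu$. Consider
$$T=\begin{pmatrix}.65&.25&.1\\.25&.65&.1\\.1&.1&.8\end{pmatrix},\qquad T'=\begin{pmatrix}.75&.05&.2\\.05&.75&.2\\.2&.2&.6\end{pmatrix}.$$
The eigenvalues on $(u,u')$ are $(0.4,0.7)$ for $T$ and $(0.7,0.4)$ for $T'$.

Pair $T$ with $b=(0.07,0.04)$, and $T'$ with $b=(0.04,0.07)$. Both models have noisy posterior $\frac13\mathbf 1+0.028(Z_1u+Z_2u')$, but their clean orders are opposite. So the binary guarantee for TV does not extend to three classes, even with balanced classes and diagonally dominant noise.

## 3 A Consensus-Based Approach

### 3.1 Two Labels Determine Every $f$-MI

Let $\tilde\pi$ and $\tilde\eta(Z)$ be the law of $\tilde Y^1$ and its conditional law given $Z$. Let $H$ and $H_Z$ be the corresponding $K\times K$ matrices for the pair $(\tilde Y^1,\tilde Y^2)$. The matrix $H$ is HOC's second-order consensus.

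**Proposition 3.1.** *Let $T$ be invertible, and let $Z$ be any feature, discrete or continuous, with positive clean posteriors. Then*
$$I_f(Z;Y)=\mathbb E\;\mathbf 1^\top H^{1/2}f\big(H^{-1/2}H_ZH^{-1/2}\big)H^{1/2}\mathbf 1,\tag{1}$$
$$I_{\chi^2}(Z;Y)=\mathbb E\;(\tilde\eta(Z)-\tilde\pi)^\top H^{-1}(\tilde\eta(Z)-\tilde\pi),\tag{2}$$
*where $f$ acts on a symmetric matrix through its eigenvalues.*

*Suppose instead that $\tilde Y^2$ is an independent corruption, through $T$, of a neighbor's clean label $Y'$. Assume $(Y,Y')$ is exchangeable and $\mathbb P(Y'\ne Y\mid Y)\le\epsilon<\frac12$. Then the right side of (2) does not depend on $T$, and it lies between $I_{\chi^2}$ and $I_{\chi^2}/(1-2\epsilon)$.*

Formula (1) writes the classical eigenvalue identification (Hu, 2008) as a matrix perspective (Ebadian et al., 2011). Formula (2) is a categorical form of Spearman's (1904) correction for attenuation.

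The two formulas use the data differently. Formula (1) needs the consensus of two labels on the few instances where the feature is present. Formula (2) estimates that consensus from all instances. Section 4 shows that, for $K\ge3$, no other $f$ permits this saving.

### 3.2 Rank by Fitting Consensus Patterns

Put
$$s=\min\{1,r\sigma^2\},\qquad \varepsilon_k=C_0(Ns^k)^{-1/2},\qquad \operatorname{diag}_k(x)=\sum_yx_ye_y^{\otimes k},$$
where $C_0$ is a large constant depending on $K$ and $L$. For one instance, let $U_k$ be the average of $e_{\tilde Y^{j_1}}\otimes\dots\otimes e_{\tilde Y^{j_k}}$ over ordered tuples of distinct indices, with $U_0=1$. For a feature $Z$, let $p_z=(\mathbb P(Z=z,Y=y))_y$. Tensor norms are Euclidean.

**Algorithm 1 (Consensus fitting).**

1. For $0\le k\le\min\{r,3\}$, compute the sample mean $\hat M_k$ of $U_k$. For each feature, compute the sample means $\hat M_{k,z}$ of $\mathbb 1\{Z=z\}U_k$.
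2. Say that a model *fits* if, for these $k$, both features and all $z\in[L]$,
$$\|(T^{-\top})^{\otimes k}\hat M_k-\operatorname{diag}_k\pi\|\le\varepsilon_k,\qquad \|(T^{-\top})^{\otimes k}\hat M_{k,z}-\operatorname{diag}_kp_z\|\le\sqrt\Delta\,\varepsilon_k .$$
3. Output the order given by any model in $\mathcal P$ that fits. If none fits, output either order.

The search is over a set whose dimension depends only on $K$ and $L$.

For $\chi^2$ no search is needed. Put $\hat w_z=\hat M_{0,z}$ and $\hat c_z=\hat M_{1,z}-\hat w_z\hat M_1$, and rank by the capped version of (2),
$$\hat I=\sum_{z:\,\hat w_z>0}\min\Big\{\frac{\hat c_z^\top\hat M_2^{-1}\hat c_z}{\hat w_z},\ \frac{\hat w_z}{a}\Big\}.\tag{3}$$

## 4 Theoretical Guarantees

All proofs are in Appendix A.

**Definition 4.1.** The pair $(K,f)$ is of *Type I* if $K=2$ and $f\simeq|v-1|^p$ for some $p\ge1$. It is of *Type II* if $K\ge3$ and $f\simeq(v-1)^2$. Otherwise it is of *Type III*.

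**Theorem 4.2.** *Fix $K\ge2$, $L\ge K$, $f$ and $\bar\sigma\in(0,1)$. There are $a_0,\gamma_0\in(0,1)$ such that, for all $a\in(0,a_0]$, $\gamma\in(0,\gamma_0]$, $\sigma\in(0,\bar\sigma]$, $\Delta\in(0,1]$ and $r\ge1$,*
$$N^*\asymp\frac1{\gamma^2}\Big(\frac1{\Delta s}+R\Big),$$
*with $R$ as follows.*

| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| Type I | $0$ | $0$ | $0$ |
| Type II | $\infty$ | $1/s^{2}$ | $1/s^{2}$ |
| Type III | $\infty$ | $1/(\Delta s^2)$ | $1/(\Delta s^2+s^3)$ |

*The implied constants depend only on $(K,L,f,a,\bar\sigma)$. If the rule is told $T$, the same statement holds with $R=0$ in every cell.*

Thus $R$ is the price of not knowing the noise. For TV, KL and $\chi^2$, any $a_0<1/K$ is allowed, with $\gamma_0$ depending on it. The lower bounds for these measures therefore do not rely on class imbalance.

The theorem follows from the next three results.

### 4.1 Consensus Fitting Attains the Rates

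**Lemma 4.3.** *For a large enough constant $C$, Algorithm 1 succeeds with probability at least $3/4$ once $N\ge C\gamma^{-2}(1/(\Delta s)+R)$. For Type II, so does ranking by (3). If $T$ is known, the term $R$ can be dropped.*

With two labels, $T$ need not be identifiable on $\mathcal P$. The proof avoids estimating it, and compares two fitting models through a signed coupling of their classes.

### 4.2 Second-Order Consensus Singles Out $\chi^2$

A *frame* $V$ consists of a positive prior $\pi$ and vectors $v_1,\dots,v_K$ spanning $\mathbb R^{K-1}$, with $\sum_y\pi_yv_y=0$. It is *white* if $\Sigma_V:=\sum_y\pi_yv_yv_y^\top=I$. Every positive prior has a white frame.

A frame gives coordinates $m$ for the positive posteriors:
$$\eta_y(m)=\pi_y(1+v_y\cdot m),\qquad m\in\Omega(V):=\{m:\ 1+v_y\cdot m>0\ \text{ for all }y\}.$$
A *design* is a mean-zero law $\nu$ on $\Omega(V)$ with at most $K$ atoms. A feature whose posterior coordinate has law $\nu$ has information
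$$J(\nu,V)=\mathbb E_\nu\Phi_V(m),\qquad\text{where }\ \Phi_V(m)=\sum_y\pi_yf(1+v_y\cdot m).$$

**Definition 4.4.** A *reversal* is a smooth family of frames $V_t$ on a compact interval, together with two designs $\nu_1,\nu_2$ valid for every $V_t$, such that both $J(\nu_\mu,V_t)$ are positive and their ratio is not constant in $t$. It is *white* if every $V_t$ is white.

We will turn a reversal into a change of the clean order that one label cannot detect. A white reversal also leaves the matrix $H$ unchanged.

**Theorem 4.5.** *Every pair of Type II has a reversal. Every pair of Type III has a white reversal.*

The absence of a white reversal yields a functional equation for $f$. For $K=2$ it reduces to the wave equation and forces $|v-1|^p$. For $K\ge3$, rotating the frame forces $f$ to be a polynomial, and then a quadratic.

### 4.3 Reversals Are Hard to Detect

**Lemma 4.6.** *In the setting of Theorem 4.2, with the convention $1/0=\infty$:*

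1. *$N^*\gtrsim\gamma^{-2}/(\Delta s)$, even if $T$ is known.*
2. *If a reversal exists and $r\sigma^2\le1$, then $N^*\gtrsim\gamma^{-2}/(s^2\mathbb 1\{r\ge2\})$.*
3. *If a white reversal exists and $r\sigma^2\le1$, then $N^*\gtrsim\gamma^{-2}/(\Delta s^2\mathbb 1\{r\ge2\}+s^3\mathbb 1\{r\ge3\})$.*

If $r\sigma^2>1$, then $r\ge2$, $s=1$ and $R\le1/\Delta$, so part 1 suffices. This completes the proof of Theorem 4.2.

## 5 Evaluations

We evaluate the rates for $K\ge3$, fixed $\gamma$ and $\sigma\to0$. The entries are orders of $N^*$ from Theorem 4.2, not experimental results.

| Sparsity $\Delta$ | $T$ known, $r\le3$ | $\chi^2$, $r=2$ | TV or KL, $r=2$ | TV or KL, $r=3$ |
|---|---|---|---|---|
| $1$ | $\sigma^{-2}$ | $\sigma^{-4}$ | $\sigma^{-4}$ | $\sigma^{-4}$ |
| $\sigma^2$ | $\sigma^{-4}$ | $\sigma^{-4}$ | $\sigma^{-6}$ | $\sigma^{-6}$ |
| $\sigma^4$ | $\sigma^{-6}$ | $\sigma^{-6}$ | $\sigma^{-8}$ | $\sigma^{-6}$ |

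In general, $\chi^2$ with $r\ge2$ matches the known-$T$ rate exactly when $s\gtrsim\Delta$. Every other $f$, even with $r\ge3$, needs $s\gtrsim\sqrt\Delta$.

In the middle row, estimating $T$ to a small constant multiple of $\sigma$ takes at least order $\sigma^{-6}$ instances (Appendix A.4). Ranking by $\chi^2$ is therefore strictly cheaper than estimating $T$ in that regime.

## 6 Conclusions

We have determined what it costs to recover the clean $f$-MI order of features under unknown class-dependent noise. For two classes, the result supports the use of total variation and identifies every measure that is equally cheap. For more classes, it shows that a second label is necessary and singles out $\chi^2$.

The rates assume finite feature alphabets and conditionally i.i.d. labels, and we have not optimized their dependence on $K$ and $L$. For continuous features and imperfect neighbors, Proposition 3.1 gives population guarantees only.

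## References

- Anandkumar, A., Ge, R., Hsu, D., Kakade, S., and Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- Bandeira, A., Niles-Weed, J., and Rigollet, P. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2020.
- Chen, Y., Feng, S., Kattuman, P., and Yu, F.-Y. Data reliability scoring. *EC*, 2026. arXiv:2510.17085.
- de Juan, X., Mazuelas, S., Zhu, Y., and Scott, C. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
- Diaconis, P. and Shahshahani, M. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*, 1984.
- Ebadian, A., Nikoufar, I., and Eshaghi Gordji, M. Perspectives of matrix convex functions. *PNAS*, 2011.
- Fan, Z., Sun, Y., Wang, T., and Wu, Y. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Comm. Pure Appl. Math.*, 2023.
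- Frénay, B., Doquire, G., and Verleysen, M. Estimating mutual information for feature selection in the presence of label noise. *Comput. Statist. Data Anal.*, 2014.
- Hanada, K. and Futami, F. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543, 2026.
- Hu, Y. Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *J. Econometrics*, 2008.
- Hui, S. and Walter, S. Estimating the error rates of diagnostic tests. *Biometrics*, 1980.
- Kruskal, J. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.
- Liu, Y., Cheng, H., and Zhang, K. Identifiability of label noise transition matrix. *ICML*, 2023. arXiv:2202.02016.
- Sechidis, K., Sperrin, M., Petherick, E., and Brown, G. Estimating mutual information in under-reported variables. *PGM*, 2016.
- Spearman, C. The proof and measurement of association between two things. *Amer. J. Psychol.*, 1904.
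- Vajda, I. $\chi^\alpha$-divergence and generalized Fisher's information. *Trans. Sixth Prague Conference*, 1973.
- Wei, J. and Liu, Y. When optimizing $f$-divergence is robust with label noise. *ICLR*, 2021.
- Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- Xu, Y., Cao, P., Kong, Y., and Wang, Y. $L_{\rm DMI}$: An information-theoretic noise-robust loss function. *NeurIPS*, 2019.
- Zhu, Z., Song, Y., and Liu, Y. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.
- Zhu, Z., Wang, J., and Liu, Y. Beyond images: Label noise transition matrix estimation for tasks with lower-quality features. *ICML*, 2022. arXiv:2202.01273.

## Appendix A: Theorems

Throughout, $D=\operatorname{diag}\pi$ and $\varphi(u)=f(1+u)$. The constants $c,C$ and those in $O(\cdot)$ and $\lesssim$ depend only on $(K,L,f,a,\bar\sigma)$.

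### A.1 Proof for Proposition 3.1

Let $\eta$ be the clean posterior given $Z$. Then $H=T^\top DT$ and $H_Z=T^\top\operatorname{diag}(\eta)T$. The matrix $W=D^{1/2}TH^{-1/2}$ is orthogonal, and
$$H^{-1/2}H_ZH^{-1/2}=W^\top\operatorname{diag}(\eta_y/\pi_y)\,W,\qquad WH^{1/2}\mathbf 1=D^{1/2}\mathbf 1.$$
This gives (1). Since $\tilde\eta-\tilde\pi=T^\top(\eta-\pi)$, the right side of (2) is $\mathbb E(\eta-\pi)^\top D^{-1}(\eta-\pi)=I_{\chi^2}$.

For a neighbor, $H=T^\top ST$, where $S$ is the law of $(Y,Y')$. The right side of (2) becomes $\mathbb E(\eta-\pi)^\top S^{-1}(\eta-\pi)$. The stochastic matrix $D^{-1}S$ has diagonal at least $1-\epsilon$ and is similar to the symmetric matrix $D^{-1/2}SD^{-1/2}$. Gershgorin's theorem gives $(1-2\epsilon)D\preceq S\preceq D$, and the claim follows. ∎

### A.2 Proof for Lemma 4.3

**The true model fits.** Put $\zeta_j=T^{-\top}(e_{\tilde Y^j}-T^\top e_Y)$. Given $(Y,Z_1,Z_2)$, these vectors are independent and centered. The vector in parentheses has zero sum, so $\|\zeta_j\|\le\sqrt2/\sigma$.

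Expand $(T^{-\top})^{\otimes k}U_k$ using $T^{-\top}e_{\tilde Y^j}=e_Y+\zeta_j$. Its conditional mean is $e_Y^{\otimes k}$. A term with $l$ factors $\zeta$ is an average over ordered $l$-tuples, and tuples with different index sets are orthogonal. That term has second moment at most $\binom rl^{-1}(2/\sigma^2)^l\lesssim s^{-k}$.

The two errors in Algorithm 1 therefore have mean squares $O(1/(Ns^k))$ and $O(\Delta/(Ns^k))$. By Markov's inequality, the true model fits with probability at least $3/4$ when $C_0$ is large.

**Comparing two fitting models.** Let $P,P'\in\mathcal P$ both fit, and mark the quantities of $P'$ by primes. It suffices to find one $\kappa>0$ such that, for both features,
$$|I_f'-\kappa I_f|<\gamma\Delta/2.\tag{4}$$
Condition 4 then forces the two models to have the same order.

Put $A=T'^{-\top}T^\top$ and $\delta_k=\sqrt\Delta\,\varepsilon_k$. The columns of $A$ sum to one, and exchanging the models inverts $A$. With $\|A\|$ the operator norm, the triangle inequality gives, for $z\in[L]$,
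$$\begin{aligned}\|A^{\otimes k}\operatorname{diag}_k\pi-\operatorname{diag}_k\pi'\|&\le(1+\|A\|^k)\varepsilon_k,\\ \|A^{\otimes k}\operatorname{diag}_kp_z-\operatorname{diag}_kp'_z\|&\le(1+\|A\|^k)\delta_k.\end{aligned}\tag{5}$$

Write $w_z=\mathbb P(Z=z)$, $c_z=p_z-w_z\pi$ and $x_z=D^{-1}c_z$. Then $\|c_z\|\le\sqrt2\,w_z$. Since $\sum_{z=0}^Lc_z=0$ and $\pi_y\ge a$, both $c_z$ and $x_z$ are $O(\Delta)$ for all $z$, including $z=0$. Whenever $\|A\|\lesssim1$, the cases $k=0,1$ of (5) give
$$w_z'=w_z+O(\delta_1),\qquad \pi'=A\pi+O(\varepsilon_1),\qquad c_z'=Ac_z+O(\delta_1).\tag{6}$$
Here too, the case $z=0$ follows by summing over the other values.

**Type I.** The matrix $A$ acts on zero-sum vectors as a scalar $\lambda\ne0$. After exchanging the models if needed, $|\lambda|\le1$. From $Ae_y=A\pi+\lambda(e_y-\pi)$ and (5), we get $\|A\|\lesssim1+\|A\|\varepsilon_1$. So $\|A\|\lesssim1$ when $\varepsilon_1$ is small.

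For $f=|v-1|^p$,
$$I_f=(\pi_1^{1-p}+\pi_2^{1-p})\sum_z|c_{z1}|^p/w_z^{p-1}.$$
The function $|x|^p/w^{p-1}$ is Lipschitz on the cone $|x|\le w$, which contains $(\lambda c_{z1},w_z)$ and $(c'_{z1},w'_z)$. By (6), $I_f'=\kappa I_f+O(\delta_1)$, where $\kappa>0$ depends only on $\lambda,\pi,\pi'$ and $p$. Thus (4) holds once $N\ge C/(\gamma^2\Delta s)$.

**Bounding $A$ when $r\ge2$.** In each remaining case with $T$ unknown, the sample size ensures $\varepsilon_2\le a/2$. Then (5) gives $a\|A\|^2\le1+(1+\|A\|^2)a/2$. Hence $\|A\|\lesssim1$, and by symmetry $\|A^{-1}\|\lesssim1$. It follows that
$$(ADA^\top)^{-1}=D'^{-1}+O(\varepsilon_2).\tag{7}$$
From now on we take $\kappa=1$.

**Type II.** By (7) and $\sum_z\|c_z\|^2/w_z\lesssim\Delta$,
$$I_{\chi^2}=\sum_z\frac{(Ac_z)^\top(ADA^\top)^{-1}Ac_z}{w_z}=\sum_z\frac{\|D'^{-1/2}Ac_z\|^2}{w_z}+O(\Delta\varepsilon_2).$$
The function $\|x\|^2/w$ is Lipschitz on each cone $\|x\|\le Cw$. So (6) gives $|I_{\chi^2}-I'_{\chi^2}|\lesssim\delta_1+\Delta\varepsilon_2$. Thus (4) holds once $N\ge C\gamma^{-2}(1/(\Delta s)+s^{-2})$.

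For the score (3), work on the event that the true model fits. Then $\hat D:=T^{-\top}\hat M_2T^{-1}=D+O(\varepsilon_2)$ is positive definite, and
$$\hat D^{-1/2}T^{-\top}\hat c_z=D^{-1/2}c_z+O(\delta_1+\Delta\varepsilon_2).$$
The left side has squared norm $\hat c_z^\top\hat M_2^{-1}\hat c_z$. The map $(x,w)\mapsto\min\{\|x\|^2/w,\,w/a\}$, set to zero at $w=0$, is globally Lipschitz. Its cap is inactive at the true values. Hence $|\hat I-I_{\chi^2}|\lesssim\delta_1+\Delta\varepsilon_2$.

**Any $f$, two labels.** Only the values of $\varphi$ on $[a-1,1/a-1]$ enter $I_f$. For the rest of this subsection, extend $\varphi$ continuously by constants outside that interval. Then $F(x,w)=w\varphi(x/w)$, with $F(x,0)=0$, is Lipschitz on $\mathbb R\times[0,\infty)$ and satisfies $|F(x,w)|\lesssim|x|$. Moreover,
$$I_f=\sum_{z=0}^L\sum_y\pi_yF(x_{zy},w_z).\tag{8}$$

For $z\in[L]$, (5) says that $A\operatorname{diag}(p_z)A^\top=\operatorname{diag}(p'_z)+O(\delta_2)$. Multiply on the right by $(ADA^\top)^{-1}A$, apply (7), and subtract $w_zA$. The result is $A\operatorname{diag}(x_z)=\operatorname{diag}(x'_z)A+O(\delta_2)$, that is,
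$$A_{iy}(x_{zy}-x'_{zi})=O(\delta_2)\quad\text{for all }i,y.$$
By linearity this also holds for $z=0$.

Now use $A_{iy}\pi_y$ as a signed coupling of the classes. Since the columns of $A$ sum to one and $F$ is Lipschitz,
$$I_f=\sum_{z,i,y}A_{iy}\pi_yF(x_{zy},w_z)=\sum_{z,i}(A\pi)_iF(x'_{zi},w'_z)+O(\delta_2)=I_f'+O(\delta_2).$$
The last step uses (6) and $F(x'_{zi},w_z')=O(\Delta)$. Thus (4) holds once $N\ge C/(\gamma^2\Delta s^2)$.

**Any $f$, three labels.** Slice $i$ of the first bound in (5), with $k=3$, reads
$$A\operatorname{diag}\big((\pi_yA_{iy})_y\big)A^\top=\pi_i'e_ie_i^\top+O(\varepsilon_3).$$
Multiply on the right by $(ADA^\top)^{-1}A$ and take entry $(i,y)$. This gives $A_{iy}^2=A_{iy}+O(\varepsilon_3)$. So $A$ is within $O(\varepsilon_3)$ of a zero-one matrix.

For small $\varepsilon_3$, that matrix has column sums one, and it is invertible because $\|A^{-1}\|\lesssim1$. It is therefore a permutation matrix. After relabeling the classes of $P'$, we have $A=I+O(\varepsilon_3)$.

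Now (6) gives $\pi'=\pi+O(\varepsilon_3)$ and $x_z'=x_z+O(\delta_1+\Delta\varepsilon_3)$. By (8), $|I_f-I_f'|\lesssim\delta_1+\Delta\varepsilon_3$. Thus (4) holds once $N\ge C\gamma^{-2}(1/(\Delta s)+s^{-3})$. Using this bound when $\Delta<s$, and the two-label bound otherwise, gives the Type III rate.

**Known $T$.** Restrict the search to the true $T$. Then $A=I$, and (6) and (8) give $|I_f-I_f'|\lesssim\delta_1$ for every $r\ge1$. ∎

### A.3 Proof for Theorem 4.5

We first record three facts about frames.

- The matrix with rows $\sqrt{\pi_y}\,(1,\ v_y^\top\Sigma_V^{-1/2})$ is orthogonal. Hence
$$v_j^\top\Sigma_V^{-1}v_y=\mathbb 1\{j=y\}/\pi_y-1.\tag{9}$$
- Any $K-1$ of the $v_y$ are independent, since their only linear relation has all coefficients nonzero.
- On $\Omega(V)$, the value $v_1\cdot m$ ranges over $(-1,1/\pi_1-1)$. A sum of convex functions is affine only if each one is. So $\Phi_V$ is not linear when $\pi_1$ is small enough.

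For Type II, take a white frame and replace each $v_y$ by $E_tv_y$, where $E_t=\operatorname{diag}(1+t,1,\dots,1)$ and $t\in[0,1]$. Then $\Phi_{V_t}(m)=\|E_tm\|^2$. Let $\nu_\mu$ be uniform on $\pm\epsilon e_\mu$ for a small $\epsilon$. The ratio is $(1+t)^2$, so this is a reversal.

For Type III we need two lemmas. They are a local form of the uniqueness of von Neumann–Morgenstern utility.

**Lemma A.1.** *Let $\Omega\ni0$ be open and convex. If $\Psi:\Omega\to\mathbb R$ has zero mean under every design in $\Omega$, then $\Psi$ is linear.*

*Proof.* The mean-zero laws on a finite set form a polytope whose vertices have at most $K$ atoms. So $\Psi$ has zero mean under every finitely supported mean-zero law. The convex hull of its graph therefore meets the vertical line over $0$ only at the origin.

The point $0$ is interior to the projection of this hull. If the hull had interior, its fiber over $0$ would contain a segment. So the hull lies in a hyperplane through the origin, and this hyperplane cannot be vertical. ∎

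**Lemma A.2.** *Let $V_t$ be a smooth family of frames near $t_0$. Let $\Omega\ni0$ be open and convex with closure in $\Omega(V_{t_0})$, and suppose $\Phi_{V_{t_0}}$ is not linear on $\Omega$. Then either the family contains a reversal with designs in $\Omega$, or, for all $t$ near $t_0$,*
$$\Phi_{V_t}=\kappa_t\Phi_{V_{t_0}}+\text{a linear function}\quad\text{on }\Omega,\qquad\kappa_t>0.\tag{10}$$

*Proof.* Jensen's inequality gives $J\ge0$. By Lemma A.1, some design $\nu_2$ in $\Omega$ has $J(\nu_2,V_{t_0})>0$. Fix an interval around $t_0$ on which $J(\nu_2,V_t)>0$ and $\overline\Omega\subset\Omega(V_t)$.

For any design $\nu_1$ in $\Omega$, the ratio $J(\nu_1,V_t)/J(\nu_2,V_t)$ is continuous and nonnegative. If it is not constant, it is positive and nonconstant on a compact subinterval, which gives a reversal. If it is constant for every $\nu_1$, apply Lemma A.1 to $\Phi_{V_t}-\kappa_t\Phi_{V_{t_0}}$ with $\kappa_t=J(\nu_2,V_t)/J(\nu_2,V_{t_0})$. ∎

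Assume now that there is no white reversal, so that (10) holds for white families. We show that $(K,f)$ is of Type I or II.

#### A.3.1 Three or More Classes

*Step 1: $\varphi$ is a polynomial.* Take a white frame $V$ with $\pi_1$ small. Let $\Omega=\beta\,\Omega(V)$, with $\beta<1$ so close to one that $\Phi_V$ is not linear on $\Omega$. For a skew-symmetric $S$, the vectors $e^{tS}v_y$ form a white family.

Choose $S$ with $Sv_1\ne0$, and a small $t\ne0$. Identity (10) is a linear relation among the $2K$ functions $\varphi(v_y\cdot m)$ and $\varphi(e^{tS}v_y\cdot m)$, up to a linear term. None of the other $2K-1$ directions is parallel to $v_1$.

We use the standard elimination argument for ridge functions (see Diaconis and Shahshahani, 1984). For each other direction, differentiate in the sense of distributions along a vector orthogonal to it but not to $v_1$. This removes every term except the one in direction $v_1$, and leaves $\varphi^{(2K-1)}=0$ on $\beta\cdot(-1,1/\pi_1-1)$. Letting $\beta\to1$ and $\pi_1\to0$ shows that $\varphi$ is a polynomial on $(-1,\infty)$.

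*Step 2: its degree is two.* Suppose the degree is $k\ge3$, and put $G(m)=\sum_y\pi_y(v_y\cdot m)^k$. Let $\pi_1\to0$ with the other priors equal. By (9), $\|v_y\|^2=1/\pi_y-1$. Hence $G(v_1/\|v_1\|)\to\infty$, while $G$ stays bounded on unit vectors orthogonal to $v_1$. Such vectors exist because $K\ge3$. So, for small $\pi_1$, $G$ is not constant on the unit sphere.

On the other hand, the degree-$k$ part of (10) gives $G(e^{-tS}m)=\kappa_tG(m)$ for every skew-symmetric $S$ and all small $t$. Comparing the maxima of $|G|$ on the sphere gives $\kappa_t=1$. So $G$ is invariant under all rotations and is constant on the sphere, a contradiction. Therefore $f\simeq(v-1)^2$.

#### A.3.2 Two Classes

Subtract a linear function so that $\varphi'(0+)=-\varphi'(0-)=b\ge0$. Then $\varphi\ge0$. Use the white frames
$$v_1=e^t,\qquad v_2=-e^{-t},\qquad \pi=(e^{-t},e^t)/(2\cosh t),\qquad t\in\mathbb R.$$
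Here $\Omega(V_t)=(-e^{-t},e^t)$, and $\Phi_{V_t}$ is a positive multiple of
$$\Psi_t(m)=e^{-t}\varphi(e^tm)+e^t\varphi(-e^{-t}m).$$
The one-sided slopes of $\Psi_t$ at $0$ are $\pm2b$. So the linear function in (10) is zero.

*Step 1: $\Psi_t(m)>0$ for $m\ne0$.* Otherwise the zero set of $\varphi$ is $[-u_-,u_+]\cap(-1,\infty)$, with $0<u_-\le1$ and $0<u_+\le\infty$. Since $\varphi\not\equiv0$, either $u_+<\infty$ or $u_-<1$.

For positive $m$, $\Psi_t(m)$ vanishes exactly when $m\le\min\{u_+e^{-t},u_-e^t\}$. For large $t$, this endpoint lies inside $\Omega(V_t)$ and is strictly monotone in $t$. That contradicts (10), because proportional functions have the same zeros.

*Step 2: separation of variables.* By (10), for nonzero $m,m'$ the ratio $\Psi_t(m)/\Psi_t(m')$ is locally constant in $t$. It is therefore constant on the interval of $t$ where it is defined.

Put $g_+(x)=e^{-x}\varphi(e^x)$ for $x\in\mathbb R$, and $g_-(x)=e^{-x}\varphi(-e^x)$ for $x<0$. By convexity, both are nondecreasing, with limit $b$ at $-\infty$. The constancy of the ratios gives
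$$g_+(x+t)+g_-(x-t)=e^{-x}\Psi_t(e^x)=\omega(t)h(x),\qquad x<t,\tag{11}$$
with $\omega,h$ positive and continuous on $\mathbb R$, and $h$ nondecreasing.

The left side solves the wave equation. Hence $\omega(t)h''(x)=\omega''(t)h(x)$ as distributions on $\{x<t\}$. Testing in $t$ against a nonnegative bump supported to the right of $x_0$ gives $h''=\kappa h$ on $(-\infty,x_0)$. Since $h>0$, the constant $\kappa$ does not depend on $x_0$. The only positive nondecreasing solutions on $\mathbb R$ are $h(x)=h(0)e^{kx}$ with $k\ge0$.

*Step 3: the form of $\varphi$.* Equation (11) now gives
$$g_+(y+x)+g_-(y'+x)=e^{kx}\big(g_+(y)+g_-(y')\big)\qquad(y'<0,\ y'+x<0).$$
If $k=0$, letting $x\to-\infty$ gives $g_+(y)+g_-(y')=2b$. Both functions then equal $b$, so $\varphi(u)=b|u|$.

If $k>0$, the same limit gives $b=0$. Letting $y'\to-\infty$, or $y\to-\infty$, then gives $g_\pm(x)=b_\pm e^{kx}$ for constants $b_\pm$. For small $m>0$,
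$$\frac{\Psi_t(m)}{\Psi_t(-m)}=\frac{b_+e^{kt}+b_-e^{-kt}}{b_-e^{kt}+b_+e^{-kt}}.$$
This ratio equals one at $t=0$ and is constant nearby, so $b_+=b_-$. In both cases $f\simeq|v-1|^{k+1}$. ∎

### A.4 Proof for Lemma 4.6

**The noise.** Take a smooth family of frames on a compact interval, and put $\theta_y(t)=\Sigma_{V_t}^{-1}v_y(t)$. We pass to a short subinterval and reparametrize it as $[0,1]$. For a reversal, we choose it so that the ratio in Definition 4.4 differs at its two ends. Arbitrarily short subintervals with this property exist.

Define $B_{jy}(t)=\pi_j(0)\,v_j(0)\cdot\theta_y(t)$. By (9), $B(0)$ is the identity on zero-sum vectors, and $v_j(0)\cdot\theta_y(0)\ge-1$. By uniform continuity, on a short enough subinterval,
$$v_j(0)\cdot\theta_y(t)\ge-\bar\sigma^{-1/4},\qquad\|B(t)x\|\ge\sqrt{\bar\sigma}\,\|x\|\ \text{ for zero-sum }x.$$
Put $\rho=\sigma/\sqrt{\bar\sigma}\le\sqrt{\bar\sigma}$, and define
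$$q_\theta(j)=\pi_j(0)\big(1+\rho\,v_j(0)\cdot\theta\big),\qquad T_{yj}(t)=q_{\theta_y(t)}(j).$$
Then $T(t)$ is stochastic, its entries are at least a positive constant, and $\sigma(T(t))\ge\sigma$.

**The features.** Take designs $\nu_1,\nu_2$, positive weights with $\alpha_1+\alpha_2=1$, and scales $\lambda_1,\lambda_2\in[\frac12,1]$.

- With probability $\Delta\alpha_\mu$, draw an atom from $\nu_\mu$. Let $Z_\mu\in[K]$ be its index, set the other feature to $0$, and let $m$ be $\lambda_\mu$ times the atom.
- With probability $1-\Delta$, set both features and $m$ to $0$.

Draw $Y$ from the posterior $\pi_y(t)(1+v_y(t)\cdot m)$. These posteriors are bounded below by a constant $a_0>0$. Since the designs are centered, the posterior given $Z_\mu=0$ is the prior $\pi(t)$. So Conditions 1–3 hold, and
$$I_f(Z_\mu;Y)=\Delta\alpha_\mu\,\mathbb E_{\nu_\mu}\Phi_{V_t}(\lambda_\mu\,\cdot).\tag{12}$$

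**The divergence.** Assume $r\sigma^2\le1$. Given the features, the labels have law $Q=\mathbb E\,q_\theta^{\otimes r}$, where $\theta=\theta_Y(t)$ and the expectation is over the posterior. Directly from the definition of a frame,
$$\mathbb E\theta=m,\qquad\text{and}\qquad\mathbb E\theta\theta^\top=I\ \text{ if $V_t$ is white and }m=0.\tag{13}$$

Compare two models with the same designs and weights, whose parameters $(t,\lambda)$ differ by at most $h$. Fix a value of the features, and let $m$ be its coordinate in the first model. Let $\Gamma_k$ be the difference between the two values of $\mathbb E(\theta-m)^{\otimes k}$. Smoothness gives $\|\Gamma_k\|\le C^kh$.

Write $q_\theta(j)/q_m(j)=1+\rho\,b_j\cdot(\theta-m)$, where $b_j=\pi_j(0)v_j(0)/q_m(j)$. The vectors $b_j$ are bounded and have mean zero under $q_m$. The density of $Q$ with respect to $q_m^{\otimes r}$ is
$$\mathbb E\prod_{i=1}^r\big(1+\rho\,b_{j_i}\cdot(\theta-m)\big).$$
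Each factor $1+u$ is bounded below, so $\log(1+u)\ge u-Cu^2$ applies. By Jensen's inequality and (13), the density is at least $e^{-Cr\rho^2}\ge c$.

The difference of the two densities is
$$\sum_{\emptyset\ne S\subseteq[r]}\rho^{|S|}\Big\langle\bigotimes_{i\in S}b_{j_i},\ \Gamma_{|S|}\Big\rangle,$$
and its terms are orthogonal under $q_m^{\otimes r}$. So if all moments of order less than $k$ agree, where $k\le3$, then
$$\chi^2(Q'\|Q)\lesssim h^2\sum_{l=k}^r\binom rl(C\sigma^2)^l\lesssim h^2s^k\,\mathbb 1\{r\ge k\}.\tag{14}$$

The features have the same law in both models. The divergence $\chi^2$ for one instance is therefore the average of these conditional divergences. A rule that succeeds under two models with opposite orders forces total variation at least $\frac12$ between the two samples. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ then give $N\ge1/(2\chi^2)$.

**Part 1.** By the third fact in A.3 and Lemma A.1, there are a frame $V$ and a design $\nu$ with $J=J(\nu,V)>0$. Use the constant family, with $\nu_1=\nu_2=\nu$ and equal weights. Compare $\lambda=(1,1-h)$ with $\lambda=(1-h,1)$, where $h=2\gamma/J\le\frac12$.

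Convexity gives $\Phi_V((1-h)m)\le(1-h)\Phi_V(m)$. By (12), the orders are opposite and both gaps are at least $\gamma\Delta$. The models share $T$ and agree when both features vanish. So (14) with $k=1$ gives $\chi^2\lesssim\gamma^2\Delta s$.

If $r\sigma^2>1$, reveal $Y$ as well. The divergence is then that of $(Z_1,Z_2,Y)$, which is $O(\gamma^2\Delta)=O(\gamma^2\Delta s)$.

**Parts 2 and 3.** Use the reversal, with $\lambda=(1,1)$, and put
$$g(t)=\log\frac{J(\nu_1,V_t)}{J(\nu_2,V_t)}.$$
Split $[0,1]$ into $n=\lfloor c_1/\gamma\rfloor$ equal pieces, where $c_1$ is a small constant and $\gamma_0\le c_1$. Some piece $[t,t']$ has $|g(t)-g(t')|\ge|g(1)-g(0)|/n$.

Choose the weights so that $\log(\alpha_2/\alpha_1)=\frac12(g(t)+g(t'))$. By (12), the log-ratios of the two informations at $t$ and at $t'$ are $\pm\frac12(g(t)-g(t'))$. Each information is at least $c\Delta$, with $c$ independent of $c_1$. So, for small $c_1$, both models lie in $\mathcal P$ and have opposite orders. Also $h=1/n\lesssim\gamma$.

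By (13), first moments agree for every value of the features. Then (14) gives $\chi^2\lesssim\gamma^2s^2\mathbb 1\{r\ge2\}$, which proves part 2.

If the reversal is white, second moments also agree when both features vanish. The other values have total probability $\Delta$. Hence
$$\chi^2\lesssim\gamma^2\big(\Delta s^2\,\mathbb 1\{r\ge2\}+s^3\,\mathbb 1\{r\ge3\}\big),$$
which proves part 3. ∎

**Nearly uniform posteriors.** For TV and KL with $K\ge3$, apply Lemma A.2 to a rotating white frame with uniform prior and an arbitrarily small ball $\Omega$. By the elimination argument in A.3.1, (10) would make $\varphi$ a polynomial near $0$, which it is not.

For KL with $K=2$, we have $\Phi_{V_t}(m)=\frac12m^2-\frac13\sinh(t)\,m^3+O(m^4)$. So (10) fails arbitrarily close to $t=0$ and $m=0$.

For TV, KL and $\chi^2$, part 1 can use a uniform prior and an arbitrarily small design, and so can the Type II reversal. Hence any $a_0<1/K$ is allowed for these three measures.

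**Estimating $T$.** For the comparison in Section 5, take $f=(v-1)^2$ and a rotating white frame. Use a small nonzero design $\nu_1=\nu_2$, equal weights and $\lambda=(1,\frac12)$. For small $\gamma$, the models at $t=0$ and at a small fixed $t>0$ both lie in $\mathcal P$. Their transition matrices are at distance at least $c\sigma$ under every permutation of the rows. By (13) and (14), distinguishing them takes $N\gtrsim1/(\Delta s^2+s^3)$. For $\Delta=\sigma^2$ and fixed $r$, this is of order $\sigma^{-6}$.
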